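# Sharp Sample Complexity Exponents for CART Beyond the Merged-Staircase Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples CART needs to learn a fixed sparse function $f$ of $d$ uniform binary covariates under bounded noise. Tan, Klusowski and Balasubramanian (2024) stated a dichotomy: $O(\log d)$ samples suffice for generic functions with the merged-staircase property (MSP), and $\exp(\Omega(d))$ are necessary for all functions without it. We show that the second half is false and replace it with a sharp result. For generic coefficients, CART avoids exponential sample complexity if and only if the Fourier support of $(1+f)^2$ satisfies MSP. The critical sample size is $\exp(d^{\beta+o(1)})$, where $\beta$ is the largest value of $(1-(1+\sqrt2)\rho)_+^2/(1-\rho^2)$ over an explicit finite list of variance contrasts $\rho$. If all these contrasts exceed $\sqrt2-1$, any sample size $n\gg\log d$ is enough. The mechanism is selection bias. Splits on irrelevant covariates tilt the response distribution within a cell, which converts differences in conditional variance into differences in sample means.

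## 1 Introduction

CART (Breiman et al., 1984) builds a regression tree by repeatedly making the split that most reduces the residual sum of squares. It examines one covariate at a time, so one expects it to overlook covariates that act only through interactions. This paper determines when that expectation is correct.

We observe $n$ independent copies of
$$Y=f(X_1,\dots,X_s)+\varepsilon,\qquad \mathbf X\sim\operatorname{Unif}\{\pm1\}^d,$$
where $f$ and the noise law are fixed and $d\to\infty$. The estimator does not know which $s$ covariates are relevant. Its expected risk is $\mathfrak R(\hat f)=\mathbb E(\hat f(\mathbf X)-f(\mathbf X))^2$, with $\mathbf X$ an independent query point.

### 1.1 High-Dimensional Consistency

We call an estimator *high-dimensional consistent* if its risk vanishes along some sequence with $n/\log d\to\infty$ and $\log n=o(d)$. Sufficient conditions for CART include submodularity (Syrgkanis and Zampetakis, 2020), sufficient impurity decrease (Chi et al., 2022; Mazumder and Wang, 2023) and additivity (Klusowski and Tian, 2024).

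The closest work is that of Tan et al. (2024), who sought a necessary condition. Write $f=\sum_{S\in\mathcal S}\alpha_S\prod_{j\in S}x_j$ with nonzero coefficients. The family $\mathcal S$ satisfies MSP (Abbe et al., 2022) if it can be ordered so that each set has at most one element outside the union of its predecessors. Theorem 1.1 of Tan et al. asserts that CART learns generic MSP functions from $O(\log d)$ samples, and that it needs $\exp(\Omega(d))$ samples for every non-MSP function, whatever the stopping rule. We know of no later sharpening of this characterization.

Their upper bound and their lower bound for $x_1x_2$ are unaffected by what follows. Their general lower bound, however, fails for
$$f(\mathbf x)=x_1x_2+x_2x_3+x_1x_2x_3. \tag{1.1}$$
This function has no main effects, yet CART learns it from any $n\gg\log d$ samples when the noise variance is below $2\sqrt2-1$. Section 4 proves this and locates the gap in the earlier argument.

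### 1.2 Characterization Using the Squared Regression Function

Let
$$\mathcal S^2=\{S\triangle S':S,S'\in\mathcal S\cup\{\emptyset\}\}.$$
For generic coefficients, this is the Fourier support of $(1+f)^2$. Put $w=1+\sqrt2$ and
$$\beta(\rho)=\frac{(1-w\rho)^2}{1-\rho^2}\quad(0\le\rho\le1/w),\qquad \beta(\rho)=0\quad(\rho>1/w). \tag{1.2}$$
In Section 2 we attach a variance contrast $\rho\in[0,1]$ to each subcube on which CART runs out of marginal signal. Let $\beta(f)$ be the largest resulting value of (1.2).

**Theorem 1.1 (Informal).** *Suppose the coefficients of $f$ are generic.*

- *(Characterization) CART is high-dimensional consistent if and only if $\mathcal S^2$ satisfies MSP. Otherwise it needs $\exp(\Omega(d))$ samples.*
- *(Sharp exponent) Let $\log n=d^\theta$ with $0<\theta<1$. CART is consistent if $\theta>\beta(f)$ and inconsistent if $\theta<\beta(f)$.*
- *(Logarithmic regime) If every contrast exceeds $\sqrt2-1$, then $n\gg\log d$ samples suffice.*

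The formal statements are Theorem 6.1 and Corollary 6.2. The former covers nongeneric functions as well and gives the limiting risk.

The upper bounds use a node-size stopping rule that does not depend on $f$. The lower bounds allow arbitrary stopping and pruning when the noise has no atoms. For other bounded noise, including no noise, they allow any rule that only splits cells of size $\gg\log d$.

### 1.3 Tilting by Irrelevant Splits

Here is the intuition. Consider a cell in which no covariate is correlated with the response, and let $y$ be the standardized response. The best irrelevant covariate has a $z$-score close to $b=\sqrt{2\log d}$. Splitting on it sends slightly more of the large responses to one child than to the other.

Within each child, this tilt moves the mean response further where the conditional variance is larger. A relevant covariate with $\mathbb E[X_ky^2]=\rho$ therefore acquires a $z$-score close to $\rho W_tb$ at depth $t$, where
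$$W_{t+1}=(W_t\pm1)/\sqrt2 .$$
The signs record the turns taken by the query point. The supremum of $|W_t|$ is $w=\sum_{j\ge1}2^{-j/2}$.

If $\rho w>1$, a bounded run of equal signs makes $X_k$ win. Otherwise the deficit $(1-\rho w)b$ must come from a Gaussian fluctuation of variance $1-\rho^2$. This has probability about $d^{-\beta(\rho)}$ per level, and there are about $\log_2n$ levels.

### 1.4 Following the Query Path over Many Levels

We adopt from Tan et al. (2024) the idea of treating the root-to-leaf path of a query point as a stochastic process. Their symmetry argument is unavailable, since relevant and irrelevant covariates need not be exchangeable.

We instead track the empirical distribution of the current cell. The main difficulty is that every unused covariate has been conditioned to lose all earlier contests, of which there may be order $d$. We show that contests more than $O(\log d)$ levels back reveal almost nothing about the current cell, while the recent ones exclude very little probability mass.

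### 1.5 Comparisons with Skewing and Neural Networks

Deliberately reweighting the data to expose interactions to a greedy tree is known as skewing (Page and Ray, 2003; Hellerstein et al., 2009). Our results show that CART reweights by the response of its own accord.

For neural networks, Dandi et al. (2024) showed that reusing a batch lets gradient descent learn some non-staircase functions. Joshi et al. (2024) studied how access to transformations of the response changes the complexity of learning sparse functions. CART also reuses its data, and the transformation it gains is the square.

Other effects of noise covariates have been analyzed recently. These include regularization through feature subsampling (Soonaye et al., 2026) and bias in importance scores caused by maximization (Durst et al., 2026).

## 2 Regression Trees

**Assumption 2.1.** The noise is independent of $\mathbf X$, bounded and centered, with variance $\sigma^2\ge0$. Thus $|Y|\le B$ for some $B$. Limits are taken as $d\to\infty$, with $n/\log d\to\infty$ and $\log_2n\le d/20$.

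This assumption is in force throughout. Constants $c,C>0$ depend only on $f$ and the noise law. We write "whp" for "with probability tending to one". The variable $Z$ is standard normal, and $\bar\Phi(x)=\mathbb P(Z>x)$.

### 2.1 CART

Consider a cell whose $N$ observations are indexed by $I$. The *gain* of a sign vector $\xi$ is
$$\Gamma(\xi)=\frac{\big(\sum_{i\in I}\xi_i(Y_i-\bar Y)\big)^2}{N(1-\bar\xi^2)},$$
where bars denote averages over $I$. We set $\Gamma=0$ if $\xi$ is constant on $I$. For a covariate column, the gain is $N$ times the usual impurity decrease. CART splits on the unused covariate of largest gain, breaking ties uniformly at random. Continuing to depth $d$ gives the *complete tree*.

A *CART estimator* prunes the complete tree so that every leaf contains data, and predicts the leaf means. The pruning may be chosen in any way, even with knowledge of $f$, so all stopping rules are included. The estimator is *regular* if it never splits a cell with fewer than $m$ observations, where $m/\log d\to\infty$.

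Our upper bounds concern the regular estimator $\hat f_0$ that splits a cell exactly when it has at least $\sqrt{n\log d}$ observations and both children contain data.

### 2.2 Faces and Population Trees

A *face* $F$ is a subcube of $\{\pm1\}^s$, with set of fixed coordinates $J(F)$. It is *flat* if $f$ is constant on it. Put $\mu_F=\mathbb E[f\mid F]$ and $v_F=\operatorname{Var}(f\mid F)+\sigma^2$. For a non-flat face and a free coordinate $k$, define
$$y=\frac{Y-\mu_F}{\sqrt{v_F}},\qquad a_k=\mathbb E[X_ky\mid F],\qquad \rho_k=\mathbb E[X_ky^2\mid F].$$

A non-flat face is *active* if some $a_k\ne0$, and *stalled* otherwise. For a stalled face, let $\rho(F)=\max_k|\rho_k|$ and $\beta(F)=\beta(\rho(F))$. Such a face is *supercritical* if $\rho(F)>\sqrt2-1$. It is *dead* if $\rho(F)=0$, or equivalently $\beta(F)=1$.

The *moves* of an active face are the maximizers of $|a_k|$. The moves of a stalled face that is not dead are the maximizers of $|\rho_k|$. A *population tree* starts from $\{\pm1\}^s$ and splits each face on one of its moves until every leaf is flat or dead. Its exponent is the largest $\beta(F)$ among its stalled faces, or zero if there are none.

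Let $\beta_-$ and $\beta_+$ be the smallest and largest exponents of population trees. They coincide when moves are unique.

## 3 The Query Path as a Stochastic Process

### 3.1 A Recursion for the Cell Distribution

Fix a sequence $K\to\infty$ with $K\le\sqrt{n/\log d}$, and set
$$b=\sqrt{2\log d},\quad n_t=n2^{-t},\quad \delta_t=b^2/\sqrt{n_t},\quad L=\lceil30\log_2d\rceil,\quad T=\max\{t:n_t\ge K\log d\}.$$
Then $T\to\infty$, and $\delta_t=o(b)$ uniformly in $t\le T$.

Consider the depth-$t$ cell of the complete tree that contains the query point. Denote its observation indices by $I_t$, its size by $N_t$, its projection to the relevant coordinates by $F_t$, and its split covariate by $k_t$. Ties are broken by independent uniform variables $\omega_{t,j}$.

Let $U_i=(X_{i1},\dots,X_{is},\varepsilon_i)$. The history $\mathcal H_t$ is generated by all the $U_i$ together with, for each $u<t$, the index $k_u$, its data column, the variable $\omega_{u,k_u}$ and the query coordinate $X_{k_u}$.

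Let $V_F$ be the finite-dimensional space of functions $\phi_0(x)+\varepsilon\phi_1(x)$ on $F$, with inner product $\langle\phi,\psi\rangle=\mathbb E[\phi\psi\mid F]$. Almost surely equal functions are identified. Define $h_t,g_t(\xi)\in V_{F_t}$ by
$$\langle h_t,\phi\rangle=\frac{\sum_{i\in I_t}\phi(U_i)-n_t\mathbb E[\phi\mid F_t]}{\sqrt{n_t}},\qquad \langle g_t(\xi),\phi\rangle=\frac{\sum_{i\in I_t}\xi_i\phi(U_i)}{\sqrt{n_t}}.$$

The *challenger* is the best unused irrelevant covariate. If it has index $j$ and column $\xi$, put $\zeta_t=X_jg_t(\xi)$. The query coordinate $X_j$ is an independent fair sign. Direct substitution gives
$$h_{t+1}=\begin{cases}(h_t+\zeta_t)/\sqrt2&\text{if }k_t\text{ is irrelevant},\\ h_t|_{F_{t+1}}/\sqrt2&\text{if }k_t\text{ is relevant}.\end{cases} \tag{3.1}$$

On a non-flat face, the *score* of a column is $S_t(\xi)=\sqrt{\Gamma(\xi)/v_{F_t}}$. Let $M_t$ be the challenger's score. On a stalled face, write $y_k=\operatorname{sgn}(\rho_k)x_ky$, with $\operatorname{sgn}0=1$. This is a unit vector orthogonal to constants, and $\langle y_k,y\rangle=|\rho_k|$.

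**Proposition 3.1.** *There are events $\Omega_0\supset\dots\supset\Omega_T$, with $\Omega_t\in\mathcal H_t$ and $\mathbb P(\Omega_T)\to1$, such that the following hold uniformly on $\Omega_t$.*

- **(P1)** $\|h_t\|\le Cb$.
- **(P2)** *A free relevant covariate $k$ has score $\sqrt{n_t}|a_k|+O(b)$ if $F_t$ is active, and $|\langle h_t,y_k\rangle|+O(\delta_t)$ if $F_t$ is stalled. In either case, $\|\zeta_t\|\le3b$ implies $M_t=|\langle\zeta_t,y\rangle|+O(\delta_t)$.*
- **(P3)** *For $u<t$, the winning score is at least $(1-o(1))b$ if $F_u$ is not flat, and $\|\zeta_u\|\le3b$ if $k_u$ is irrelevant.*
- **(P4)** $\mathbb P(\|\zeta_t\|>3b\mid\mathcal H_t)\le d^{-7}$ *and* $\mathbb E[e^{\|\zeta_t\|^2/2};\|\zeta_t\|\le3b\mid\mathcal H_t]\le d^{1+o(1)}$.

*Proof.* See Appendix A. ∎

We record two consequences. First, on $\Omega_T$, an active face entered before depth $T$ is split immediately on a move, because $\sqrt{n_t}\gg b$. Second, (P4) gives $\|\zeta_t\|\le(1+o_{\mathbb P}(1))b$ conditionally on $\mathcal H_t$. At any single step in a non-flat face we therefore have
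$$M_t\le(1+o_{\mathbb P}(1))b,\qquad \zeta_t=\pm by+o_{\mathbb P}(b)\ \text{ on }\Omega_{t+1}\cap\{k_t\text{ irrelevant}\}. \tag{3.2}$$

Rare events require finer estimates. Call $t$ *settled* if $L\le t\le T$, the event $\Omega_t$ holds, and $F_{t-L}=F_t$ is not flat.

**Proposition 3.2.** *Suppose $t$ is settled.*

- **(Q1)** *For fixed $0<\eta\le1/30$ and $z\in V_{F_t}$ with $\|z\|\le2$ and $\langle z,y\rangle=1+2\eta$,*
$$\mathbb P(\|\zeta_t/b-z\|\le\eta\mid\mathcal H_t)\ge d^{1-\|z\|^2-o(1)}.$$
- **(Q2)** *If $t\le T-L$, $e\perp y$ is a unit vector and $\psi:\mathbb R\to[0,1]$ is nondecreasing, then*
$$\mathbb E[\psi(\langle\zeta_t,e\rangle)\mid\mathcal H_t]\le(1+d^{-1/40})\,\mathbb E\psi(Z)+d^{-10}.$$
- **(Q3)** *If $t\le T-L$ and $x\ge0$, then $\mathbb P(M_t\le x+d^{-10}\mid\mathcal H_t)\le2e^{-d\bar\Phi(x)/2}$.*

*Proof.* See Appendix A. ∎

### 3.2 Reduction to the Final Face

Let $\hat t$ be the depth of the query point's leaf. Conditioning on the tree gives
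$$\mathfrak R(\hat f)=\mathbb E\big[\operatorname{Var}(f\mid F_{\hat t})+(\bar Y_{\rm leaf}-\mu_{F_{\hat t}})^2\big]. \tag{3.3}$$

**Lemma 3.3.**

1. *Take $K=\frac14\sqrt{n/\log d}$. For $\hat f_0$, we have $T-2\le\hat t\le T$ whp, and $\mathfrak R(\hat f_0)=\mathbb E\operatorname{Var}(f\mid F_{\hat t})+o(1)$.*
2. *Suppose there is $c_0>0$ such that, for every allowed sequence $K$, eventually $\mathbb P(F_T\text{ is not flat})\ge c_0$. Then $\liminf\mathfrak R(\hat f)>0$ for every regular CART estimator. If the noise has no atoms, this holds for every CART estimator.*

*Proof.* On $\Omega_T$, property (P1) shows that for all $t\le T$ we have $N_t=(1+o(1))n_t$ and the cell mean is $\mu_{F_t}+o(1)$. Part 1 follows from (3.3) and boundedness.

For a regular estimator, take $K=\min(m,\sqrt{n\log d})/(4\log d)$. Then $\hat t\le T$ on $\Omega_T$. Since $\operatorname{Var}(f\mid F)\ge c$ on non-flat faces, (3.3) gives part 2. Arbitrary pruning is treated in Appendix C. ∎

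## 4 CART and a Three-Variable Function

We begin with (1.1), which needs only Proposition 3.1.

**Proposition 4.1.** *Let $f$ be given by (1.1), and let $\sigma^2<2\sqrt2-1$. Then $f$ violates MSP and $\mathfrak R(\hat f_0)\to0$.*

**Lemma 4.2.** *The number of steps before depth $T$ that the path spends in a supercritical face $F$ is bounded in probability.*

*Proof.* Let $k$ be a move of $F$. Suppose that $\Omega_t$ holds, the last $R$ splits were irrelevant, and $\|\zeta_{t-j}/b-z_j\|\le\eta$ for $j=1,\dots,R$. By (3.1) and (P1),
$$\langle h_t,y_k\rangle/b\ \ge\ \sum_{j=1}^R2^{-j/2}\langle z_j,y_k\rangle-w\eta-C2^{-R/2}. \tag{4.1}$$
Take every $z_j=y$. Since $w\rho(F)>1$, we can fix $R$ large and $\eta$ small so that the right side exceeds $1+2\eta$. By (P2) and (3.2), the split at depth $t$ is then relevant with conditional probability $1-o(1)$.

By (3.2) and the fairness of the query's signs, each step has conditional probability at least $1/2-o(1)$ of leaving $F$, violating $\Omega$, or giving $\|\zeta/b-y\|\le\eta$. Thus each block of $R+1$ steps leaves $F$ or violates $\Omega$ with conditional probability at least $2^{-R-1}$. The lemma follows because $\mathbb P(\Omega_T)\to1$. ∎

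*Proof of Proposition 4.1.* There are no linear terms, so MSP fails and the root is stalled. At the root,
$$\rho_1=\rho_3=\frac2{3+\sigma^2}>\sqrt2-1,\qquad\rho_2=0.$$
Fixing $x_1$ leaves $x_2+2x_2x_3$ or $-x_2$, and fixing $x_3$ is symmetric. Fixing $x_2$ leaves $\pm(x_1+x_3+x_1x_3)$. Hence every other face is active or flat. By Lemma 4.2 the path reaches a flat face at a depth bounded in probability. Now apply Lemma 3.3. ∎

**Remark 4.3.** With $n=\lceil\log^2d\rceil$, Theorem 5.1 of Tan et al. (2024) would give risk at least $3-o(1)$. Step 2 of their Lemma D.1 checks that each monomial is independent of certain covariates, and concludes that the response is too. This does not follow. In (1.1), every monomial is independent of $X_1$, but $|f|=3$ forces $X_1=1$.

## 5 CART and Stalled Faces

For general $f$ we need to know when a stalled face is left, through which covariate, and how much tilt the next face inherits. One variational problem answers all three questions.

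For a non-flat face $F$ and $h\in V_F$, let $h^\perp$ be the component orthogonal to both $1$ and $y$. Define
$$\Lambda_F(h)=2\big(|\langle h,y\rangle|-w\big)_++\|h^\perp\|^2.$$
Its zeros are the functions $Wy+\text{const}$ with $|W|\le w$. For a non-flat child $F'$, the standardized responses satisfy $y_F=\sqrt{v_{F'}/v_F}\,y_{F'}+\text{const}$, and $v_{F'}\le2v_F$. Hence
$$\Lambda_F(h)=0\ \Longrightarrow\ \Lambda_{F'}(h|_{F'}/\sqrt2)=0. \tag{5.1}$$

**Lemma 5.1.** *Let $F$ be stalled, and suppose $k$ maximizes $|\langle h,y_k\rangle|$, with maximum at least $1$. Then $\Lambda_F(h)\ge\beta(F)$. If equality holds and $F$ is not dead, then $k$ is a move, and $\Lambda_{F'}(h|_{F'}/\sqrt2)=0$ for each non-flat child $F'$ of the split on $k$.*

*Proof.* If $\beta(F)=0$, the inequality is trivial. Equality gives $|\langle h,y_j\rangle|=|W\rho_j|$ with $W\neq0$, so $k$ is a move, and (5.1) applies.

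Otherwise $r=|\rho_k|<1/w$. Put
$$\lambda=\frac{1-wr}{1-r^2}\le1,\quad\gamma_0=\lambda\sqrt{1-r^2},\quad D=(|\langle h,y\rangle|-w)_+,\quad\gamma=\|h^\perp\|.$$
Note that $\gamma_0^2=\beta(r)$. By Cauchy–Schwarz,
$$1\le|\langle h,y_k\rangle|\le r(w+D)+\sqrt{1-r^2}\,\gamma, \tag{5.2}$$
which gives $\gamma_0(\gamma-\gamma_0)\ge-\lambda rD$. Therefore
$$\Lambda_F(h)-\beta(r)\ge2(1-r)D+(\gamma-\gamma_0)^2 .$$
Since $\beta$ is strictly decreasing on $[0,1/w]$, the inequality follows. Equality forces $r=\rho(F)$, $D=0$ and $\gamma=\gamma_0$.

In that case (5.2) is an equality throughout. If $r>0$, this means
$$\pm h=wy+\lambda(y_k-ry)+\text{const}.$$
On the two children, $y_k=\pm y$ and $y$ has variance $1\pm r$. So $h|_{F'}/\sqrt2$ is, up to a constant, a multiple of $y_{F'}$ with coefficient of absolute value
$$\big(w+\lambda(\pm1-r)\big)\sqrt{\frac{1\pm r}2}=\frac w{\sqrt{1+r}}\quad\text{or}\quad\frac1{\sqrt{1-r}}.$$
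Both values are at most $w$. ∎

For a non-flat face $F$, let $\tau$ be the first $t\le T$ with $F_t=F$, provided no dead face was visited earlier. Let $\tau'$ be the first $t\in[\tau,T)$ with $k_t$ relevant. A time that does not exist is set to $\infty$.

**Proposition 5.2.** *Each of statements 1–3 holds on $\{\tau<\infty\}$, outside an event of vanishing probability.*

1. *If $F$ is not dead and $\tau'<\infty$, then $k_{\tau'}$ is a move of $F$.*
2. *If $F$ is stalled and $0\le\theta<\beta(F)$, then $\tau'>\tau+d^\theta$.*
3. *If $F$ is stalled and $\beta(F)<\theta<1$, then $\min(\tau',T)\le\tau+d^\theta$.*

*Moreover, the probability that the path leaves a dead face before depth $T$ is at most $17sT/d+o(1)$.*

*Proof.* See Appendix B. ∎

## 6 Characterizing the Sample Complexity of CART

**Theorem 6.1.** *Let $f$ be any function on $\{\pm1\}^s$, and let Assumption 2.1 hold.*

**(a)** *If all stalled faces of all population trees are supercritical, then $\mathfrak R(\hat f_0)\to0$.*

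**(b)** *If $\beta_+<\theta<1$ and $\log n\ge d^\theta$, then $\mathfrak R(\hat f_0)\to0$.*

**(c)** *Suppose either that $\log n\le d^\theta$ with $0<\theta<\beta_-$, or that $\beta_-=1$ and $\log_2n\le d/(40s2^s)$. Then $\liminf\mathfrak R(\hat f)>0$ for every regular CART estimator. If the noise has no atoms, this holds for every CART estimator.*

**(d)** *Suppose the population tree is unique, $\log n=o(d)$, and $\log n=d^{\theta+o(1)}$. Here $\theta\in(0,1]$ must differ from $\beta(F)$ for every stalled face of the tree that is not dead. Cut the tree at its stalled faces with $\beta(F)\ge\theta$, and let $\mathcal L_\theta$ be the resulting leaves. Then*
$$\mathfrak R(\hat f_0)\to\sum_{F\in\mathcal L_\theta}2^{-|J(F)|}\operatorname{Var}(f\mid F).$$

*Proof.* For (a), (b) and (d), use the first part of Lemma 3.3, for which $T=\frac12\log_2(n/\log d)+O(1)$. By Proposition 5.2, whp the path makes only moves until it reaches a flat or dead face. It visits at most $s+1$ faces.

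In case (a), Lemma 4.2 shows that the path reaches a flat face at a depth bounded in probability. In case (b), it does so whp within $O(d^{\theta'})=o(T)$ steps, for any $\theta'\in(\beta_+,\theta)$. In case (d), it reaches the element of $\mathcal L_\theta$ containing the query within $o(T)$ steps and stays there until depth $T$, again whp. This proves the three limits.

For (c), call a face *blocking* if it is stalled with $\beta(F)\ge\beta_-$. Call it *hard* if every population tree started from it contains a blocking face. The root is hard, and hard faces are not flat. If a hard face is not blocking, each of its moves has a hard child, since otherwise two subtrees without blocking faces could be joined.

At every relevant split, designate a child, choosing a hard one if possible. The query follows all designations with probability at least $2^{-s}$. Outside the exceptional events of Proposition 5.2, it then visits only hard faces up to depth $T$ and never leaves a blocking one. Thus, for large $d$,
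$$\mathbb P(F_T\text{ is not flat})\ge2^{-s}-17s\log_2n/d-o(1)\ge2^{-s-1}.$$
The second part of Lemma 3.3 finishes the proof. ∎

To state the generic case, start from $J=\emptyset$ and repeatedly add an index $k$ for which $D\setminus J=\{k\}$ for some $D\in\mathcal S^2$. Call a set *closed* if no such addition is possible. By induction, the final set $J^*$ lies in every closed set, so it does not depend on the order of additions. The family $\mathcal S^2$ satisfies MSP exactly when $J^*=\bigcup_{S\in\mathcal S}S$.

**Corollary 6.2.** *Fix $\mathcal S$. For Lebesgue-almost every coefficient vector, the population tree is unique, so $\beta_-=\beta_+=:\beta(f)$. Furthermore, $\beta(f)<1$ if and only if $\mathcal S^2$ satisfies MSP. If $\log n=d^{1-o(1)}$ and $\log n=o(d)$, then*
$$\mathfrak R(\hat f_0)\to\sum_{S\in\mathcal S,\ S\not\subset J^*}\alpha_S^2 .$$

*Proof.* Let $F$ have fixed set $J$. The Fourier coefficients $\alpha_A^F$ of $f|_F$, indexed by $A\in\{S\setminus J:S\in\mathcal S\}$, are nonzero linear forms in disjoint groups of the original coefficients. We have
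$$\sqrt{v_F}\,a_k=\alpha^F_{\{k\}},\qquad v_F\rho_k=\sum_{A,A'\ne\emptyset,\ A\triangle A'=\{k\}}\alpha_A^F\alpha_{A'}^F .$$
Within each of these two families of polynomials, different $k$ involve disjoint sets of monomials. Off a null set, the nonzero polynomials in each family therefore take nonzero and distinct absolute values, and all the $\alpha_A^F$ are nonzero. This holds for all faces at once.

Consequently moves are unique, every move is an allowed addition to $J$, and a face is flat or dead exactly when $J$ is closed. All leaves of the population tree thus have fixed set $J^*$. They are flat exactly when $J^*=\bigcup_{S\in\mathcal S} S$. The limit follows from Theorem 6.1(d) and Parseval's identity. ∎

**Example 6.3.** For (1.1), the root is the only stalled face, and
$$\beta_-=\beta_+=\frac{(\sigma^2+1-2\sqrt2)_+^2}{(\sigma^2+1)(\sigma^2+5)}.$$
As the noise variance crosses $2\sqrt2-1$, the required sample size changes from essentially logarithmic in $d$ to stretched exponential.

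**Example 6.4.** Let $\mathcal S$ consist of all subsets of $\{1,\dots,s\}$ of size at least $s-1$. Then $\mathcal S^2$ contains every singleton. CART is therefore high-dimensional consistent for generic functions with this support, although their lowest-order interactions have arbitrarily high order.

## 7 Discussion

An analysis based only on population impurity decreases treats splits on irrelevant covariates as wasted. Our results show that these splits give CART access to conditional second moments. They also show that higher moments do not rescue consistency at subexponential sample sizes. The gap between greedy and optimal trees thus persists, with a different boundary and a continuum of intermediate exponents.

Several questions remain open. For nongeneric functions with tied moves, $\beta_-$ may be smaller than $\beta_+$, and we do not resolve the range between them. We have not treated unbounded noise, or arbitrary pruning when the noise has atoms. Random forests need a separate analysis, because bootstrapping and feature subsampling both alter the tilt. Finally, our statements are asymptotic, and convergence in $d$ may be slow.

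## References

Abbe, E., Boix-Adserà, E. and Misiakiewicz, T. (2022). The merged-staircase property: a necessary and nearly sufficient condition for SGD learning of sparse functions on two-layer neural networks. *COLT*.

Breiman, L., Friedman, J., Olshen, R. and Stone, C. (1984). *Classification and Regression Trees*. Wadsworth.

Chi, C.-M., Vossler, P., Fan, Y. and Lv, J. (2022). Asymptotic properties of high-dimensional random forests. *Annals of Statistics* 50.

Dandi, Y., Troiani, E., Arnaboldi, L., Pesce, L., Zdeborová, L. and Krzakala, F. (2024). The benefits of reusing batches for gradient descent in two-layer networks: breaking the curse of information and leap exponents. arXiv:2402.03220.

Durst, A., Fröhlich, B. and Behr, M. (2026). When independent noise outranks correlated signal: max-selection bias in random forests. arXiv:2612.38959.

Hellerstein, L., Rosell, B., Bach, E., Ray, S. and Page, D. (2009). Exploiting product distributions to identify relevant variables of correlation immune functions. *JMLR* 10, 2375–2411.

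Joshi, N., Misiakiewicz, T. and Srebro, N. (2024). On the complexity of learning sparse functions with statistical and gradient queries. *NeurIPS*.

Klusowski, J. M. and Tian, P. M. (2024). Large scale prediction with decision trees. *JASA* 119.

Mazumder, R. and Wang, H. (2023). On the convergence of CART under sufficient impurity decrease condition. *NeurIPS*.

Page, D. and Ray, S. (2003). Skewing: an efficient alternative to lookahead for decision tree induction. *IJCAI*.

Soonaye, F., Pinot, R. and Scornet, E. (2026). Noise features as a regularization mechanism in random forests: a population analysis of tree complexity and MDI. arXiv:2612.13104.

Syrgkanis, V. and Zampetakis, M. (2020). Estimation and inference with trees and forests in high dimensions. *COLT*.

Tan, Y. S., Klusowski, J. M. and Balasubramanian, K. (2024). Statistical-computational trade-offs for recursive adaptive partitioning estimators. arXiv:2411.04394. Statement numbers refer to the arXiv version.

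Zaitsev, A. Yu. (1987). On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. *Probability Theory and Related Fields* 74, 535–566.

## Appendix A. Proofs of Propositions 3.1 and 3.2

We use the following consequence of Zaitsev (1987, Theorem 1.1) and Strassen's coupling theorem.

**Gaussian coupling.** *Consider a sum of independent centered vectors in $\mathbb R^q$, each of norm at most $a$. For every $\lambda>0$, it can be coupled with a centered Gaussian vector of the same covariance so that their distance exceeds $\lambda$ with probability at most $C_q\exp(-\lambda/(C_qa))$. The constant depends only on $q$.*

### A.1 The Law of the Unused Covariates

A *candidate* is a sign column together with its tie-breaking variables. Let $Q$ be the uniform law on candidates. The *key* of a candidate at depth $u$ is the pair (gain, $\omega_u$), ordered lexicographically.

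Let $A_t$ be the set of candidates whose key is below the winning key at every depth $u<t$, and put $p_t=Q(A_t)$. For $t\le0$, $A_t$ contains all candidates. The history is held fixed in all $Q$-probabilities.

The history determines the cells and the winning keys. The only constraint it places on an unused irrelevant covariate is membership in $A_t$, and this constraint acts on each such covariate separately. Given $\mathcal H_t$, these covariates are therefore i.i.d. with law $Q(\cdot\mid A_t)$. Their number $r_t$ lies in $[d/2,d]$ for $t\le d/10$.

Keys have no atoms, and the winning key is at least the challenger's. Given $\mathcal H_t$, the decrement $p_t-p_{t+1}$ is thus stochastically smaller than the minimum of $r_t$ uniform variables, and hence than an exponential variable of rate $d/2$. In particular $\mathbb E[e^{d(p_t-p_{t+1})/4}\mid\mathcal H_t]\le2$. Since $2^{d/10}e^{-d/8}$ is exponentially small, with probability $1-O(d^{-10})$ we have
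$$p_t\ge\tfrac12,\qquad p_{t-1}-p_t\le30(\log d)/d\qquad\text{for all }t\le d/10. \tag{A.1}$$
Whenever $p_t\ge1/2$, a union bound gives
$$\mathbb P(\text{challenger}\in E\mid\mathcal H_t)\le2d\,Q(E). \tag{A.2}$$

### A.2 Proof of Proposition 3.1

Let $\mathcal G=\{\varepsilon^j\mathbf 1\{x=a\}:j=0,1,2,\ a\in\{\pm1\}^s\}$. Define $\Omega_t$ by the following requirements, with constants $C_0,C_1$ chosen below.

1. The bounds (A.1) hold up to depth $t$.
2. For $\phi\in\mathcal G$, we have $|\sum_{i\le n}\phi(U_i)-n\mathbb E\phi|\le C_0b\sqrt n$. Also $|\sum_{i\in I_u}X_{ik_u}\phi(U_i)|\le C_0b\sqrt{n_u}$ at every irrelevant split $u<t$.
3. For $u<t$, we have $\|\zeta_u\|\le3b$ if $k_u$ is irrelevant, and the winning score is at least $b-1-C_1\delta_u$ if $F_u$ is not flat.

We work on $\Omega_t$.

*Step 1: Empirical moments.* Put
$$\Delta_u=\max_{\phi\in\mathcal G}n_u^{-1/2}\Big|\sum_{i\in I_u}\phi(U_i)-n_u\mathbb E[\phi\mid F_u]\Big|.$$
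An irrelevant split gives $\Delta_{u+1}\le(\Delta_u+C_0b)/\sqrt2$. A relevant split gives $\Delta_{u+1}\le\sqrt2\Delta_u$, and there are at most $s$ of those. Hence $\Delta_t\le Cb$, which proves (P1). It also follows that $N_t/n_t=1+O(b/\sqrt{n_t})$, and that the $Q$-covariance of $g_t(\xi)$ is the identity plus $O(b/\sqrt{n_t})$.

*Step 2: Scores.* On a non-flat face, write $g=g_t(\xi)$. The cell average $\bar y$ of $y$ is $O(b/\sqrt{n_t})$. If $\langle g,1\rangle=O(b)$, then
$$S_t(\xi)=\frac{|\langle g,y\rangle-\bar y\langle g,1\rangle|}{\sqrt{N_t/n_t-\langle g,1\rangle^2/N_t}}=|\langle g,y\rangle|\big(1+O(b/\sqrt{n_t})\big)+O(\delta_t). \tag{A.3}$$
For a free relevant column $k$, we have $\langle g,1\rangle=\langle h_t,x_k\rangle$ and $\langle g,y\rangle=\sqrt{n_t}a_k+\langle h_t,x_ky\rangle$. This proves (P2).

*Step 3: Gaussian approximation.* Under $Q$, the vector $g_t(\xi)$ is a sum of independent centered vectors of norm $O(n_t^{-1/2})$. Apply the Gaussian coupling with $\lambda=C\delta_t$, and correct the covariance using Step 1. We obtain a standard Gaussian $G\in V_{F_t}$ such that, with probability at least $1-d^{-20}$,
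$$\|G\|\le5b,\qquad\|g_t(\xi)-G\|\le C\delta_t,\qquad\big|S_t(\xi)-|\langle G,y\rangle|\big|\le C_1\delta_t. \tag{A.4}$$
The last bound applies on non-flat faces and defines $C_1$.

Now $\mathbb P(\|G\|>(3-o(1))b)=d^{-9+o(1)}$ and $\mathbb E[e^{\|G\|^2/2};\|G\|\le5b]=d^{o(1)}$. Failure of (A.4) contributes at most $d^{9-20}$ to the truncated exponential moment under $Q$. Together with (A.2), these facts prove (P4).

*Step 4: Forgetting old contests.* Suppose $F_t$ is not flat. We claim that for each pattern $\xi$ on $I_t$ with $\|g_t(\xi)\|\le d$,
$$Q(A_{t-L}\mid\xi\text{ on }I_t)=p_{t-L}+O(d^{-10}). \tag{A.5}$$
Draw a candidate $\xi'$ from $Q$, and form $\xi''$ by overwriting its entries on $I_t$ with $\xi$. Outside an event of probability $O(d^{-19})$, we have $\|g_u(\xi')\|\le6b$ for all $u\le t$.

For $u<t-L$, we have $n_u\ge d^{30}n_t$. Thus both $\delta_u$ and $\|g_u(\xi'')-g_u(\xi')\|$ are $O(d^{-14})$, and by (A.3) the two scores differ by $O(d^{-14})$. The candidates can then lie on opposite sides of the winning key only if $S_u(\xi')$ is within $O(d^{-14})$ of the winning score. By (A.4) this has probability $O(d^{-14})$. Summing over $u$ proves (A.5).

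The last $L$ contests remove mass $p_{t-L}-p_t\le C(\log d)^2/d$. Therefore every set $E$ of patterns on $I_t$ satisfies
$$Q(E\cap A_t)\ge Q(E)/3-C(\log d)^2/d. \tag{A.6}$$

*Step 5: The probability of $\Omega_T$.* Requirement 1 is covered by (A.1). Since $N_t\le2n_t$ for large $d$, Hoeffding's inequality and (A.2) let us choose $C_0$ so that requirement 2 fails with conditional probability at most $d^{-10}$ per step. The bound on $\zeta_t$ fails with conditional probability at most $d^{-7}$.

Finally, on a non-flat face let $E=\{S_t>b-1-C_1\delta_t\}$. By (A.4),
$$Q(E)\ge2\bar\Phi(b-1)-d^{-20}\ge(\log d)^3/d.$$
By (A.6), the conditional probability that no unused irrelevant covariate lies in $E$ is at most $e^{-c(\log d)^3}$. Summing over at most $d$ steps proves $\mathbb P(\Omega_T)\to1$. ∎

### A.3 Proof of Proposition 3.2

*Step 1: The conditional density.* Let $q(\xi)=Q(A_t\mid\xi\text{ on }I_t)/p_t$. This is the density of an unused column on $I_t$ relative to the uniform law. We always have $q\le2$. By (A.1) and (A.5),
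$$q(\xi)\le1+d^{-1/2}\quad\text{if }\|g_t(\xi)\|\le d. \tag{A.7}$$

Let $\mathcal B=\{\|g_t(\xi)\|\le6b,\ |\langle g_t(\xi),y\rangle|\le1.1b\}$. By (A.4), $Q(\mathcal B^c)\le d^{-1.2}$. Fix a pattern in $\mathcal B$ and a depth $u\in[t-L,t)$. Because $F_u=F_t$, the quantity $\langle g_u,y\rangle$ is the sum of a fixed number of size at most $1.1b/\sqrt2$ and a Rademacher sum of variance at most $1+o(1)$. Also, $\langle g_u,1\rangle=O(b)$ outside an event of probability $d^{-20}$.

By (A.3), (P3) and Hoeffding's inequality, the conditional probability of beating the winner at depth $u$ is at most
$$d^{-(1-1.1/\sqrt2)^2+o(1)}\le d^{-0.045}.$$
Summing over these $L$ depths and using (A.5), we get
$$q(\xi)\ge1-d^{-1/30}\quad\text{on }\mathcal B. \tag{A.8}$$

The law $Q$, the set $A_t$ and the keys are invariant under $\xi\mapsto-\xi$. We may therefore ignore the query sign in $\zeta_t$ below.

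*Step 2: Proof of (Q1).* The set $E=\{\|g_t/b-z\|\le\eta\}$ lies in $\mathcal B$, and $Q(E)\ge d^{-\|z\|^2-o(1)}$ by (A.4). Its members have score above $(1+\eta/2)b$.

For each unused irrelevant covariate, consider the event that it lies in $E$ while all the others have score at most $(1+\eta/2)b$. These $r_t$ events are disjoint. By independence, (A.4) and (A.8), each has conditional probability at least $Q(E)/4$. Summing gives (Q1).

*Step 3: Proof of (Q2).* Let $\pi\in[0,1]$ be the probability that $r_t-1$ independent draws from $Q(\cdot\mid A_t)$ all have a smaller key at depth $t$ than a given candidate. It is a nondecreasing function of that candidate's key. We have
$$\mathbb E[\psi(\langle\zeta_t,e\rangle)\mid\mathcal H_t]=r_t\,\mathbb E_Q[q\,\pi\,\psi(\langle g_t,e\rangle)],\qquad r_t\,\mathbb E_Q[q\pi]=1.$$
The second identity and (A.8) give $r_t\mathbb E_Q\pi\le(1-d^{-1/30})^{-1}+d^{-0.2}$.

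Since $t\le T-L$, we have $\delta_t\le d^{-14}$. By (A.4), the pair $(S_t,\langle g_t,e\rangle)$ is within $O(d^{-14})$ of $(|\langle G,y\rangle|,\langle G,e\rangle)$ outside an event of probability $d^{-20}$. The latter pair has independent coordinates with bounded densities. Every upper level set of $\pi$ lies between $\{S_t>x\}$ and $\{S_t\ge x\}$ for some $x$. Integrating over the level sets of $\pi$ and $\psi$ therefore yields
$$\mathbb E_Q[\pi\,\psi(\langle g_t,e\rangle)]=\mathbb E_Q\pi\cdot\mathbb E\psi(Z)+O(d^{-14}).$$
Combine this with (A.7). Patterns with $\|g_t\|>d$ contribute $O(d^{-19})$, and (Q2) follows.

*Step 4: Proof of (Q3).* By (A.4) and (A.8),
$$Q(S_t>x+d^{-10}\mid A_t)\ge\bar\Phi(x)-d^{-1.2}.$$
There are at least $d/2$ independent candidates, which gives (Q3). ∎

## Appendix B. Proof of Proposition 5.2

Call a non-flat face $F$ *prepared* if $\Lambda_F(h_\tau/b)\mathbf 1\{\tau<\infty\}\to0$ in probability.

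**Lemma B.1.** *Let $F$ be stalled and prepared, and fix $\theta\ge0$ and $\eta>0$. Let $\mathcal T$ be an $\mathcal H_\tau$-measurable set of at most $d^{\theta+o(1)}$ depths. Then whp $\Lambda_F(h_t/b)\le\theta+\eta$ for all $t\in\mathcal T$ with $\tau\le t\le\min(\tau',T)$.*

*Proof.* Fix $R$. Put $r=\min(R,t-\tau)$ and
$$\mathcal E_t=\sum_{j=1}^r\big(\|\zeta_{t-j}\|^2/b^2-1\big).$$
Iterating (P4) gives $\mathbb E[d^{\mathcal E_t};\Omega_t,\ t\le\tau'\mid\mathcal H_\tau]\le d^{o(1)}$. By Markov's inequality and a union bound, whp $\mathcal E_t\le\theta+\eta/2$ at all the depths in question.

By (3.1),
$$h_t/b=2^{-r/2}h_{t-r}/b+\sum_{j=1}^r2^{-j/2}\zeta_{t-j}/b.$$
The first term equals $2^{-r/2}Wy+\text{const}+O(2^{-R/2})+o_{\mathbb P}(1)$ for some $|W|\le w$, uniformly in $t$. This follows from preparedness if $r=t-\tau$, and from (P1) with $W=0$ if $r=R$.

Let $m_j=|\langle\zeta_{t-j},y\rangle|/b$. By (P2) and (P3), $m_j\ge1-o(1)$, so $2(m_j-1)_+\le m_j^2-1+o(1)$. Use the identity $2^{-r/2}w+\sum_{j\le r}2^{-j/2}=w$ for the component along $y$, and Cauchy–Schwarz for the orthogonal component. This gives
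$$\begin{aligned}\Lambda_F(h_t/b)&\le\sum_{j=1}^r\Big(2(m_j-1)_++\|\zeta_{t-j}^\perp\|^2/b^2\Big)+O(2^{-R/2})+o_{\mathbb P}(1)\\&\le\mathcal E_t+O(2^{-R/2})+o_{\mathbb P}(1).\end{aligned}$$
Taking $R$ large proves the lemma. ∎

We now prove the proposition.

*Step 1: Escape occurs in time.* We prove statement 3. By Lemma 4.2 we may assume $0<\rho=\rho(F)\le1/w$. For a move $k$, write $y_k=\rho y+\sqrt{1-\rho^2}\,e$, where $e\perp y$ is a unit vector. Choose $\gamma>0$ with $\beta(F)<\gamma^2<\theta$, so that $\rho w+\gamma\sqrt{1-\rho^2}>1$. Put
$$z_j=(1+2\eta)y+\gamma2^{-j/2}e.$$
Fix $R$ large and then $\eta\le 1/30$ small, so that the right side of (4.1) exceeds $1+2\eta$ and
$$\sum_{j=1}^R(\|z_j\|^2-1)\le\theta':=\gamma^2+5R\eta<\theta.$$

After the first $L$ steps in $F$, every depth is settled for as long as the path stays in $F$ and $\Omega$ holds. By (Q1), (4.1) and (3.2), each subsequent block of $R+1$ steps leaves $F$ or violates $\Omega$ with conditional probability at least $d^{-\theta'-o(1)}$. Surviving order $d^\theta$ such blocks has vanishing probability.

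*Step 2: Escape does not occur early.* Suppose $F$ is stalled and prepared. On $\Omega_T$, a relevant split at depth $t<T$ has score at least $(1-o(1))b$. The function $\Lambda_F$ is Lipschitz on bounded sets, so (P1), (P2) and Lemma 5.1 imply
$$\Lambda_F(h_t/b)\ge\beta(F)-o(1). \tag{B.1}$$
Lemma B.1 with $\mathcal T=[\tau,\tau+d^\theta]$ now gives statement 2 for $F$.

*Step 3: Every non-flat face is prepared.* We use induction on $|J(F)|$ and prove statement 1 along the way. The root is prepared because $h_0=O_{\mathbb P}(1)$. A prepared active face is split at once on a move. By (3.1) and (5.1), it passes preparedness to the non-flat children it enters.

Now let $F$ be prepared and stalled, but not dead. Step 1 and Lemma B.1 give
$$\Lambda_F(h_{\tau'}/b)\le\beta(F)+o_{\mathbb P}(1)\quad\text{on }\{\tau'<\infty\}.$$
On $\Omega_T$, the vector $h_{\tau'}/b$ lies in a fixed ball. Up to $o(1)$, the index $k_{\tau'}$ maximizes $|\langle h_{\tau'}/b,y_k\rangle|$, with value at least $1$. Any limit point $(h,k)$ of pairs satisfying these relations with vanishing errors falls under the equality case of Lemma 5.1.

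By compactness, whp $k_{\tau'}$ is a move, and $\Lambda_{F'}(h_{\tau'+1}/b)=o_{\mathbb P}(1)$ if the child $F'$ entered is not flat. Each face has finitely many possible parents, so the induction is complete. This proves statements 1 and 2.

*Step 4: Dead faces.* Let $F$ be the first dead face visited. There are at most $3L$ depths in $[\tau,\tau+2L)\cup(T-L,T)$. By (B.1) and Lemma B.1 with $\theta=0$, whp the path does not leave $F$ at any of them.

Fix a remaining depth $t$ and a free coordinate $k$. Since $F$ is dead, $y_k\perp y$. Put
$$\Sigma=\sum_{j=1}^L2^{-j/2}\langle\zeta_{t-j},y_k\rangle,\qquad\psi(x)=\min\{1,2e^{-d\bar\Phi(x)/2}\}.$$
Suppose $\Omega_t$ holds and the path is still in $F$. By (3.1), (P1) and (P2), the score of $k$ is at most $|\Sigma|+d^{-10}$. By (Q3), its conditional probability of winning is at most $\psi(\Sigma)+\psi(-\Sigma)$.

On this event the depths $t-L,\dots,t-1$ are settled. Apply (Q2) at these depths in reverse order, noting that convolution with a Gaussian preserves monotonicity and the range $[0,1]$. Given $\mathcal H_{t-L}$, each of $\psi(\pm\Sigma)$ has expectation on this event at most
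$$(1+d^{-1/40})^L\Big(\mathbb E\psi\big(\sqrt{1-2^{-L}}\,Z\big)+Ld^{-10}\Big).$$
Because $\bar\Phi(Z)$ is uniform, $\mathbb E\psi(Z)\le4/d$. The Gaussian expectation in the display is therefore at most $\mathbb E\psi(|Z|)\le8/d$. Hence the probability of leaving through $k$ at depth $t$ on $\Omega_t$ is at most $17/d$. Summing over $k$ and $t$ completes the proof. ∎

## Appendix C. Lower Bounds under Arbitrary Pruning

We finish the proof of Lemma 3.3. Assume the noise has no atoms, so $\sigma>0$. We construct a positive function $c(K)$ such that $\mathfrak R(\hat f)\ge c(K)$ eventually, whenever $K\to\infty$ slowly enough. This suffices: if the risk vanished along a subsequence, a sufficiently slow $K$ would give a contradiction.

Take $K\le\log\log d$ to be an integer. Put $t_1=T-s-1$ and $m_0=\lfloor\frac12\log_2d\rfloor$.

*Step 1: Responses do not cluster.* We work on the event that $F_{t_1}$ is not flat. Partition the line into $K^2$ intervals of equal noise probability. For one such interval $P$, let $\nu_t=\#\{i\in I_t:\varepsilon_i\in P\}$. By Chebyshev's inequality, whp $\nu_0\le2n/K^2$ for every $P$.

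At an irrelevant split with $\nu_t>0$, set
$$D_t=\nu_t^{-1/2}\Big|\sum_{i\in I_t,\ \varepsilon_i\in P}X_{ik_t}\Big|,$$
and otherwise set $D_t=0$. An irrelevant split gives $\sqrt{\nu_{t+1}}\le(\sqrt{\nu_t}+D_t)/\sqrt2$, and no split increases $\nu_t$. Hence
$$\sqrt{\nu_t}\le2^{s/2}\Big(\sqrt{2n_t}/K+\sum_{j=1}^t2^{-j/2}D_{t-j}\Big). \tag{C.1}$$
By (A.2) and Hoeffding's inequality, whp all $D_t\le3b$. Thus $\nu_t\le Cn_t/K$ for $t\le t_1$.

Under this bound and on $\Omega_t$, the coefficient vectors $(y(U_i)/\sqrt{n_t})_{i\in I_t}$ and $(\mathbf 1\{\varepsilon_i\in P\}/\sqrt{\nu_t})_{i\in I_t}$ are orthonormal up to $o(1)$. Fix $\eta>0$. If $D_t>\eta b$ and $|\langle\zeta_t,y\rangle|\ge(1-o(1))b$, then one of four Rademacher sums of $Q$-variance $1+\eta^2+o(1)$ exceeds $(1+\eta^2-o(1))b$. By (A.2) and Hoeffding's inequality, this has probability at most $d^{-\eta^2+o(1)}$.

So whp $D_t\le\eta b$ for every $P$ throughout the last $L$ depths before $t_1$. Since $\eta$ is arbitrary and $n_{t_1}\le CK\log d$, (C.1) gives $\max_P\nu_{t_1}=o_{\mathbb P}(\log d)$.

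Let $\ell=\ell(K)>0$ be the smallest length of an interval in the partition. The function $f$ takes at most $2^s$ values. Therefore whp no interval of length $\ell$ contains more than $m_0/2$ of the responses indexed by $I_{t_1}$.

*Step 2: A cell with biased noise.* Let $t_2$ be the first depth in $[t_1,T)$ with an irrelevant split, and put $t_3=t_2+1$. The face $F_{t_2}$ is not flat with probability at least $c_0$. In that case $\langle y,\varepsilon\rangle=\sigma^2/\sqrt{v_{F_{t_2}}}\ge c$. By (3.2), whp the noise sums in the two children differ by at least $cb\sqrt{n_{t_2}}$. One child then has noise average $|\bar\varepsilon|\ge\kappa:=c/\sqrt K$.

The query enters that child with probability $1/2$. Thus, with probability at least $c_0/3$, the event $\Omega_{t_3}$ holds and the cell at depth $t_3$ has a non-flat face, at most $CK\log d$ observations, $|\bar\varepsilon|\ge\kappa$, and the property from Step 1. This event belongs to $\mathcal H_{t_3}$, and we work on it from now on.

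*Step 3: Many splits are available.* Every pattern on $I_{t_3}$ has $\|g_{t_3}\|\le d$, so (A.5) applies to all of them. Using (A.1), the bound (A.6) extends to all $t\in[t_3,t_3+L]$ with a larger constant.

Consequently, let $E$ be an $\mathcal H_t$-measurable set of patterns on $I_t$ with $Q(E)\ge d^{-1/2}/2$. By a Chernoff bound, at least $d^{1/3}$ unused irrelevant columns lie in $E$, outside an event of probability $O(d^{-10})$. For slow $K$, the next two steps use at most $L$ levels in total.

*Step 4: Reaching a small cell.* Suppose $N_t>m_0$. Let $E$ require $\xi_i=\operatorname{sgn}(Y_i-\bar Y)$ at the first $m_0$ indices of $I_t$, and require the sum of $\xi_i(Y_i-\bar Y)$ over the other indices to be nonnegative. Then $Q(E)\ge d^{-1/2}/2$. By Step 1, every member of $E$ has gain at least $(m_0\ell/4)^2/N_t$. By Step 3, so does the winning split.

A gain is at most $4B^2$ times the size of the smaller child. Both children therefore contain at least $c\ell^2K^{-1}\log d$ observations.

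Designate at each step the child with larger $|\bar\varepsilon|$. This keeps $|\bar\varepsilon|\ge\kappa$. After at most $R_1(K)$ steps, we reach a nonempty cell $\mathcal C$ with at most $m_0$ observations. By symmetry, assume its noise average is at least $\kappa$.

*Step 5: Below a small cell.* On $\mathcal C$ and its descendants, every pattern has probability at least $d^{-1/2}$. Apply Step 3 to an optimal pattern, and recall that ties are broken uniformly. Outside an event of probability $O(d^{-1/4})$, every subsequent split is irrelevant and maximizes the gain over all bipartitions, until one observation remains. The responses are almost surely distinct, so this takes at most $m_0$ steps. No CART estimator splits further.

If the face of $\mathcal C$ is not flat, it therefore stays non-flat. If it is flat, designate the child with the higher mean for the next $R_2=\lceil\log_2(4B/\kappa)\rceil$ steps, stopping at a singleton.

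In an optimal bipartition, each response is at least as close to the mean of its own part as to the other mean. The smallest response in the upper child is thus at least the average of the two child means. This is in turn at least the average of the previous minimum and $\bar Y_{\mathcal C}$. After $R_2$ steps, all responses are at least $\bar Y_{\mathcal C}-\kappa/2$. The cells passed on the way have means at least $\bar Y_{\mathcal C}$. All these cells and their nonempty descendants therefore have $\bar\varepsilon\ge\kappa/2$.

*Step 6: Completing the proof.* The query follows each designation with probability $1/2$. With probability at least
$$\tfrac13c_0\,2^{-R_1-R_2}-O(d^{-1/4}),$$
every possible leaf on its path has either a non-flat face or $|\bar\varepsilon|\ge\kappa/2$. On a flat face, $\bar Y-\mu_F=\bar\varepsilon$. The integrand in (3.3) is thus at least $\min(c,\kappa^2/4)$ on this event. For slowly growing $K$ we obtain $\mathfrak R(\hat f)\ge c(K)$, as required. ∎
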